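# Parallelism increases iterative learning power despite polling, growth, and oracles

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gold-style learning, iterative learning, parallel learning, polling, recursive ordinals, PA degrees

**Abstract.** Case and Moelius proved that $n+1$ communicating iterative learners can identify more classes of languages than $n$ can. They asked what happens when the learners may poll one another, and when their number may grow. We strengthen their hierarchy theorem to cover both possibilities. One additional learner cannot be replaced by asynchronous polling, finitely many anomalies, vacillation, and an oracle not of PA degree, even when all of these are granted together. For growing collectives, the same holds at every recursive ordinal. The condition on the oracle is exact: with any oracle of PA degree, one total iterative learner can simulate any collective that does not poll. Polling does add power, and eliminating it requires an oracle for the halting problem. Finally, on indexed families, the entire hierarchy without polling collapses to iterative learning.

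## 1. Introduction

In Gold's model of language learning [7], a learner reads an enumeration of a language and must converge to a grammar for it. An *iterative* learner [13] computes each conjecture from just its preceding conjecture and the newest datum.

Case and Moelius [5] introduced a parallel version, called $n$-**ParIt**-learning. A *collective* has $n$ *constituents*, and each datum starts a *round* in which all of them are run. A constituent may wait for conjectures from the preceding round. It may also diverge, provided that eventually all constituents settle on correct grammars. The collective must be *monotonic*: receiving more conjectures from the preceding round cannot cancel or alter an output.

The main results of [5] are that $\mathbf{It}\subset 1\text{-}\mathbf{ParIt}$ and that $n\text{-}\mathbf{ParIt}\subset(n+1)\text{-}\mathbf{ParIt}$. We know of no later strengthening. That paper closes by proposing two extensions, which it leaves unformalized. We formalize both and prove a hierarchy theorem that covers them.

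### 1.1. Polling

A constituent *polls* if it acts on whichever conjecture reaches it first or, more generally, on the times at which conjectures arrive. This can violate monotonicity [5, Example 9].

We treat polling asynchronously, requiring success however the computations and messages are delayed. Thus a collective cannot rely on its delays as additional memory. Our definition admits every such message-passing system (Example 7), as well as every learner of [5].

### 1.2. Growth

A *growing* collective may create constituents during learning. We measure growth by an ordinal counter that must be lowered for each constituent created. A finite budget $n$ permits $n$ constituents. A budget of $\omega+1$ permits a collective to start with one constituent and to choose a finite bound when it first needs another. The budget $*$ imposes no bound.

Freivalds and Smith [6] introduced ordinal counters for mind changes. Carlucci [2] applied them to extensions of example memory.

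### 1.3. Summary of results

Write $\alpha$-**ParIt** and $\alpha$-**PollIt** for learning with budget $\alpha$, without and with polling. In the following diagram the budgets run through the recursive ordinals. Each arrow is a proper inclusion, and the only inclusions among the displayed criteria are those implied by the arrows.

$$
\begin{array}{ccccccc}
\mathbf{It}\to1\text{-}\mathbf{ParIt}\to&2\text{-}\mathbf{ParIt}&\to\cdots\to&\omega\text{-}\mathbf{ParIt}&\to\cdots\to&*\text{-}\mathbf{ParIt}\\
&\downarrow&&\downarrow&&\downarrow\\
&2\text{-}\mathbf{PollIt}&\to\cdots\to&\omega\text{-}\mathbf{PollIt}&\to\cdots\to&*\text{-}\mathbf{PollIt}
\end{array}
$$

Our main result is Theorem 12. For each recursive ordinal $\alpha\ge1$, it gives a class in $(\alpha+1)$-**ParIt** that a collective with budget $\alpha$ and oracle $A$ can learn *if and only if $A$ has PA degree*. This remains true if that collective may poll, vacillate among finitely many conjectures, and make finitely many errors in each. Taking $\alpha$ finite and withdrawing these allowances and the oracle recovers the hierarchy theorem of [5].

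We also determine the oracles that compensate for polling (Theorem 15). In addition, we show that no indexed family witnesses any separation in the top row (Theorem 16).

Our witness classes borrow from [5] the use of a special datum that tells all constituents which one to follow. The lower bound is proved differently, since the self-referential diagonalization of [5] requires a computable opponent. Measuring a separation by the oracles that overcome it goes back to work on finite function learning by Kummer [11] and by Kummer and Stephan [12], where PA degrees also arise.

Section 2 fixes notation. Section 3 contains the new definitions and all proofs. Section 4 discusses remaining questions.

## 2. Notation and preliminaries

We mostly use the notation of [5]. The sequence $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering, $W_e$ is the domain of $\varphi_e$, and $e$ is a *grammar* for $W_e$. The finite set with canonical index $d$ is $D_d$. The function $\mathrm{pad}$ is computable and 1–1, has decidable range, and satisfies $W_{\mathrm{pad}(e,c)}=W_e$. Finite objects are identified with their codes. An *indexed family* is a class $\{L_0,L_1,\ldots\}$ for which $x\in L_i$ is decidable in $x$ and $i$.

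A *datum* is a number or the pause $\#$. The *content* of a sequence is the set of numbers in it. A sequence is *over* $L$ if its content is a subset of $L$. A *text* for $L$ is an infinite sequence with content $L$. We write $\lambda$ for the empty sequence, $\diamond$ for concatenation, $\subseteq$ for the prefix relation, and $f[j]$ for the prefix of $f$ of length $j$.

A *state* is a sequence $p=(p_0,p_1,\ldots)$ over $\mathbb N\cup\{?,\bot\}$ with finitely many entries different from $\bot$. Here $\bot$ stands for divergence. The number of non-$\bot$ entries is $\|p\|$. The *width* of $p$ is the least $n$ such that $p_i=\bot$ for all $i\geq n$. We identify $n$-tuples with states of width at most $n$. We write $p\sqsubseteq q$ if $p_i\in\{\bot,q_i\}$ for all $i$.

Let $K$ be the halting set, and let $K_i=\{e:\varphi_e(e)=i\}$ for $i\in\{0,1\}$. A set $A$ has *PA degree* iff it computes a set that contains $K_0$ and is disjoint from $K_1$. By the s-m-n theorem, such an $A$ computes a separating set for every disjoint pair of r.e. sets. There are low sets of PA degree, while the sets of PA degree have measure zero [9].

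**Definition 1** (Wiehagen [13], in the form used in [5]). Let $\mathbf M$ be a partial computable map from finite sequences to $\mathbb N\cup\{?\}$. It **It**-*identifies* $L$ iff (a) and (b) hold.

(a) On every text for $L$, $\mathbf M$ converges to a grammar for $L$.

(b) For all $\rho,\sigma,\tau$ over $L$, $\mathbf M(\rho)$ is defined, and $\mathbf M(\rho)=\mathbf M(\sigma)$ implies $\mathbf M(\rho\diamond\tau)=\mathbf M(\sigma\diamond\tau)$.

For **TotIt**, condition (b) is required for all sequences.

**Definition 2** (Case and Moelius [5]). Let $\mathbf M$ map finite sequences to $n$-tuples, with each coordinate $\mathbf M_i$ partial computable. It $n$-**ParIt**-*identifies* $L$ iff (a) and (b) hold.

(a) On every text for $L$, $\mathbf M$ converges to an $n$-tuple of grammars for $L$.

(b) For all $\rho,\sigma,\tau$, $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)$ implies $\mathbf M(\rho\diamond\tau)\sqsubseteq\mathbf M(\sigma\diamond\tau)$.

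The name of a criterion also denotes the collection of classes that a single learner can identify under it. The suffix $[A]$ gives the learner the oracle $A$. Conjectures are always grammars without an oracle.

**Theorem 3** ([5, Corollary 16 and Theorem 17]). $\mathbf{It}\subset1\text{-}\mathbf{ParIt}\subset2\text{-}\mathbf{ParIt}\subset\cdots$.

## 3. Results

We first define polling and growing collectives. We then prove that:

- an oracle of PA degree removes the need for parallelism without polling (Theorem 11);
- no other oracle compensates for even one constituent (Theorem 12);
- exactly the oracles that compute $K$ compensate for polling (Theorem 15); and
- parallelism without polling does not help on indexed families (Theorem 16).

A *timed datum* is a pair $(x,t)$, where $x$ is a datum and $t\in\mathbb N$ describes the delays in the corresponding round. The terminology for sequences carries over to timed sequences by ignoring the second components. A *retiming* changes only those components. An untimed datum is read as having timing $0$.

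**Definition 4.** An *$A$-collective* consists of a map $\mathbf M$ from finite timed sequences to states and a set $C$ of *closed* states. Each closed state has at least one non-$\bot$ entry and no entry "?". We require (a)–(c).

(a) The map $(i,\sigma)\mapsto\mathbf M_i(\sigma)$ is partial $A$-computable, and $C$ is $A$-r.e.

(b) If $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)$, then for each $(x,t)$ there is a $t'$ with
$$\mathbf M(\rho\diamond(x,t))\sqsubseteq\mathbf M(\sigma\diamond(x,t')).$$

(c) If $p\in C$ and $p\sqsubseteq\mathbf M(\sigma)$, then $p=\mathbf M(\sigma)$.

The collective is *non-polling* if $\mathbf M$ is invariant under retiming. We omit $A$ when it is empty.

For a non-polling collective, (b) is the monotonicity of Definition 2(b). Closed states make it possible to recognize that a round has finished, even when the number of constituents varies. The implementation in [5] uses such recognition to terminate earlier rounds.

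By (a), the relations $p\sqsubseteq\mathbf M(\sigma)$ and $\mathbf M(\sigma)\not\sqsubseteq p$ are $A$-r.e. By (c), so is the relation "$p\in C$ and $\mathbf M(\sigma)=p$".

**Definition 5.** Let $(\mathbf M,C)$ be an $A$-collective.

(a) It *identifies* $L$ iff, on every timed text for $L$, it converges to a closed state whose non-$\bot$ entries are grammars for $L$.

(b) It *weakly identifies* $L$ iff, for every timed text $f$ for $L$, the set $\{\mathbf M(f[j]):j\in\mathbb N\}$ is finite and the following holds for almost all $j$. The state $\mathbf M(f[j])$ has a non-$\bot$ entry, and each such entry is a grammar for a finite variant of $L$.

(c) It is *$\alpha$-bounded* iff there are maps $s$, into the positive integers, and $h$, into the ordinals, such that for all $\rho\subseteq\sigma$,
$$\mathrm{width}(\mathbf M(\sigma))\le s(\sigma),\qquad s(\rho)\le s(\sigma),\qquad h(\sigma)+s(\sigma)\le h(\rho)+s(\rho)\le\alpha .$$

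Identification by $\alpha$-bounded $A$-collectives is denoted $\alpha\text{-}\mathbf{PollIt}[A]$. Its restriction to non-polling collectives is $\alpha\text{-}\mathbf{ParIt}[A]$. Weak identification by $\alpha$-bounded $A$-collectives is $\alpha\text{-}\mathbf{WPollIt}[A]$. Replacing $\alpha$ by $*$ drops the bound.

Part (b) adapts vacillatory learning with anomalies [3]. In part (c), $s$ counts the constituents created so far and $h$ is the remaining budget. We do not require these maps to be computable, which makes our lower bound stronger. The collectives that we construct have computable ones. For $\alpha\ge1$,
$$\mathbf{TotIt}[A]\subseteq\alpha\text{-}\mathbf{ParIt}[A]\subseteq\alpha\text{-}\mathbf{PollIt}[A]\subseteq\alpha\text{-}\mathbf{WPollIt}[A].\tag{1}$$

**Proposition 6.** *For finite $n\geq1$, Definitions 2 and 5 give the same collection $n$-**ParIt**.*

*Proof.* A collective is $n$-bounded iff all its states have width at most $n$. (For the backward direction, take $s=n$ and $h=0$.) So a learner as in Definition 2 is an $n$-bounded non-polling collective with $C=\mathbb N^n$.

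Conversely, let $(\mathbf M,C)$ be such a collective. For $p=\mathbf M(\sigma)$ and $i<n$, put
$$\mathbf M'_i(\sigma)=\begin{cases}\mathrm{pad}(p_i,0),&\text{if }p_i\in\mathbb N;\\ ?,&\text{if }p_i={?};\\ \mathrm{pad}(e,1),&\text{if }p\in C,\ p_i=\bot,\text{ and }e\text{ is the first non-}\bot\text{ entry of }p;\\ \bot,&\text{otherwise.}\end{cases}$$
The first three cases are r.e. and mutually exclusive, so $\mathbf M_i'$ is partial computable.

If $\mathbf M'(\rho)\sqsubseteq\mathbf M'(\sigma)$, the first two cases show that $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)$. The converse also holds: either $\mathbf M(\rho)\in C$ and the two states are equal, or the third case does not occur for $\rho$. Hence $\mathbf M'$ is monotonic. It turns each correct closed state into an $n$-tuple of correct grammars. □ (Proposition 6)

**Example 7** (Message passing). Fix $n$ programs and $n$ initial conjectures. In each round, every program is run on the current datum. At each step, it may inspect a mailbox holding those outputs of the preceding round that have reached it, labelled by sender. It may halt with one output.

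The timing of a round codes a starting time $u$ and delays $d_{i',i}$ for $i',i<n$. Step $r$ of each program occurs at time $u+r$. An output produced at time $v$ by program $i'$ of the preceding round is in the mailbox of program $i$ from step $\max(d_{i',i},v-u)$ onward. Initial conjectures are produced at time $0$. The programs may count their own steps, but they cannot read the timing or the global time.

Let $\mathbf M(\sigma)$ list the outputs of the last round. Then $(\mathbf M,\mathbb N^n)$ is an $n$-bounded collective.

*Proof.* The system can be simulated up to any given time, which gives Definition 4(a). Condition (c) is immediate.

For (b), let $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)$, and consider the round $(x,t)$ following $\rho$. Let $b$ exceed the running time of every program that halts in this round. Choose $t'$ as follows. Its starting time is later than the production of all outputs in the last round of $\sigma$. If $\mathbf M_{i'}(\rho)\ne\bot$, the delay from $i'$ to $i$ is the step at which that output reached $i$ in the round following $\rho$. All other delays are $b$.

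Each program that halts in the round following $\rho$ now sees the same mailboxes, until it halts, in the round following $\sigma$. So it gives the same output. □ (Example 7)

The next lemma is the locking sequence argument of Blum and Blum [1].

**Lemma 8.** *Suppose that a property holds for almost all prefixes of each timed text for $L$. Then each $\rho$ over $L$ has an extension $\sigma$ over $L$ such that $\sigma\diamond\tau$ has the property for every $\tau$ over $L$.*

*Proof.* Otherwise, start from $\rho$ and alternately pass to an extension over $L$ that lacks the property and append the next datum of a fixed text for $L$. The resulting timed text contradicts the hypothesis. □ (Lemma 8)

The following lemma is the core of the lower bound. Its nonuniform induction is in the spirit of Jockusch's argument on bounded diagonally nonrecursive functions [8].

**Lemma 9.** *Let $m\ge1$, and let $P$ be a finite set of states, closed downward under $\sqsubseteq$. Let $q(a)$, for $a\in\mathbb N^m$, be states whose entries are uniformly partial $A$-computable. Assume (a) and (b).*

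*(a) If $a\in K_0^m$, then $q(a)\in P$.*

*(b) If $k<m$, $a_k\in K_0$, $b_k\in K_1$, and $q(a)\in P$, then $q(a)\not\sqsubseteq q(b)$.*

*If $A$ does not have PA degree, then $\|q(a)\|\ge m$ for some $a\in K_0^m$.*

*Proof.* We show by induction on $j\le m$ that
$$(\forall c\in\mathbb N^{m-j})(\exists u\in K_0^j)\,\big[q(u,c)\notin P\ \vee\ \|q(u,c)\|\ge j\big].\tag{2}$$
The case $j=m$, together with (a), proves the lemma. The case $j=0$ is trivial.

Suppose that (2) holds for some $j<m$ but fails for $j+1$. Then there is a $c\in\mathbb N^{m-j-1}$ such that
$$R=\{q(u,e,c):u\in K_0^j,\ e\in K_0\}$$
is a subset of $P$ whose members have at most $j$ non-$\bot$ entries. Both $P$ and $R$ are finite, so they can be built into an algorithm.

Given any $e\in\mathbb N$, use $A$ to search for a $u\in K_0^j$ and a state $r\sqsubseteq q(u,e,c)$ such that $r\notin P$ or $\|r\|\ge j$. The search terminates by (2) for $j$. Accept $e$ iff the first $r$ found lies in $R$.

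Suppose that $e\in K_0$. Then $q(u,e,c)\in R\subseteq P$, so $r\in P$. Hence $\|r\|\ge j\ge\|q(u,e,c)\|$. It follows that $r=q(u,e,c)\in R$, and $e$ is accepted.

Suppose that $e\in K_1$. By (b) with $k=j$, no member of $R$ is $\sqsubseteq q(u,e,c)$. So $e$ is rejected.

Thus $A$ computes a set separating $K_0$ from $K_1$, a contradiction. □ (Lemma 9)

We next prepare the matching upper bound. Fix a non-polling collective $(\mathbf M,C)$ without oracle. For a finite or infinite sequence $\sigma$ of *numbers*, let $\hat\sigma$ result from inserting $\#$ after each number. For finite $\sigma$, put $\hat{\mathbf M}(\sigma)=\mathbf M(\hat\sigma)$. This use of pauses follows [10, Theorem 7.7] and [5, Theorem 19].

Suppose that $\hat{\mathbf M}(\rho)=p\in C$ for some $\rho$. Say that $x$ *fixes* $p$ if $\hat{\mathbf M}(\rho\diamond x)=p$, and that $x$ *disturbs* $p$ if $\hat{\mathbf M}(\rho\diamond x)\not\sqsubseteq p$. By monotonicity, the choice of $\rho$ does not matter. So fixing and disturbing are disjoint r.e. relations.

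**Lemma 10.** *Let $(\mathbf M,C)$ identify every member of $\mathcal L$. Suppose that $S_0,S_1,\ldots$ are uniformly $A$-decidable sets of pairs satisfying (a) and (b).*

*(a) If $(p,x)\in S_n$, then $x$ does not disturb $p$.*

*(b) Let $g$ be an infinite sequence of numbers with content $L\in\mathcal L$, and let $\hat{\mathbf M}$ converge to $p$ on $g$. Then there are a finite $Z$ and an $n_0$ such that $(p,x)\in S_n$ for all $x\in L-Z$ and all $n\ge n_0$.*

*Then $\mathcal L\in\mathbf{TotIt}[A]$.*

*Proof.* The new learner has a memory $(\sigma,E)$, consisting of a finite sequence of numbers and a finite set. Initially this is $(\lambda,\emptyset)$. Pauses and members of $E$ leave it unchanged. Any other datum $x$ is called *fresh*.

Fix an enumeration of the pairs $(\rho,p)$ with $\hat{\mathbf M}(\rho)=p\in C$. On a fresh $x$, look for a pair $(\rho,p)$, enumerated within $|E|$ steps, such that

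- $\rho\subseteq\sigma$, and
- $(p,y)\in S_{|E|}$ for every $y$ that follows the prefix $\rho$ in $\sigma\diamond x$.

If there is one, *cut* the memory to $(\rho,E)$, using the shortest such $\rho$. Otherwise *append* $x$, obtaining $(\sigma\diamond x,E\cup\{x\})$.

The conjecture is a grammar, padded with $(\sigma,E)$, for the following enumeration. Search for an $l$ and a $p\in C$ with
$$\mathbf M(\hat\sigma\diamond\#^l)=\mathbf M(\hat\sigma\diamond\#^{l+1})=p,\tag{3}$$
and then enumerate $W_e$, where $e$ is the first non-$\bot$ entry of $p$. The conjecture determines the memory, so this is a total $A$-computable iterative learner.

Fix a text for some $L\in\mathcal L$. Let $g$ be the subsequence of occurrences that are fresh on arrival. Its content is $L$. Let $(\sigma_j,E_j)$ be the memory after $j$ such occurrences.

**Claim 1.** $\hat{\mathbf M}(g[j])\sqsubseteq\hat{\mathbf M}(\sigma_j)$ *for all $j$.*

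*Proof of Claim.* This is clear for $j=0$. Assume it for $j$, and let $x$ be the next fresh datum. Monotonicity gives $\hat{\mathbf M}(g[j+1])\sqsubseteq\hat{\mathbf M}(\sigma_j\diamond x)$, which settles the case of an append.

For a cut to $\rho$, write $\sigma_j\diamond x=\rho\diamond y_1\diamond\cdots\diamond y_l$. By (a), $\hat{\mathbf M}(\rho\diamond y_i)\sqsubseteq\hat{\mathbf M}(\rho)$ for each $i$. Induction on $i$, using monotonicity, gives
$$\hat{\mathbf M}(\rho\diamond y_1\diamond\cdots\diamond y_i)\sqsubseteq\hat{\mathbf M}(\rho\diamond y_i)\sqsubseteq\hat{\mathbf M}(\rho).$$
The case $i=l$ completes the step. □ (Claim 1)

**Claim 2.** *The memory converges to some $(\sigma,E)$, and there is a closed state $p$, correct for $L$, with $\mathbf M(\hat\sigma\diamond\#^l)=p$ for almost all $l$.*

*Proof of Claim.* CASE [$g$ is finite]. The memory clearly converges. On the text $\hat g\diamond\#^\omega$, $\mathbf M$ converges to a correct $p\in C$. Claim 1 and monotonicity give $p\sqsubseteq\mathbf M(\hat\sigma\diamond\#^l)$ for almost all $l$. Equality holds because $p$ is closed.

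CASE [$g$ is infinite]. On $\hat g$, $\mathbf M$ converges to a correct $p\in C$. By Claim 1 and closedness, $\hat{\mathbf M}(\sigma_j)=p$ for all $j$ from some $j_0$ on. Take $Z$ and $n_0$ from (b). No number is appended twice, so we may assume that no member of $Z$ is appended after step $j_0$.

Choose $j_1\ge j_0$ for which $\rho=\sigma_{j_1}$ is shortest. For every $j\geq j_1$, the sequence $\sigma_j$ extends $\rho$. Its entries beyond $\rho$ were appended after step $j_1$, and so lie in $L-Z$.

Suppose that there are infinitely many appends. Consider one after step $j_1$, at a point where $|E_j|\ge n_0$ and $(\rho,p)$ is enumerated within $|E_j|$ steps. The appended number also lies in $L-Z$. So $(\rho,p)$ would have caused a cut, a contradiction.

After the last append, the stored sequence can only shrink. So the memory converges, and $\mathbf M(\hat\sigma)=p$. Since $\hat g$ contains infinitely many pauses, a pause leads from $p$ to $p$. Thus $\mathbf M(\hat\sigma\diamond\#^l)=p$ for all $l$. □ (Claim 2)

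By Claim 2, the search in the final conjecture terminates. By monotonicity, a state satisfying (3) persists under all further pauses. So the state found is the $p$ of Claim 2, and the final conjecture is correct. □ (Lemma 10)

**Theorem 11.** *If $A$ has PA degree, then* $*\text{-}\mathbf{ParIt}\subseteq\mathbf{TotIt}[A]$.

*Proof.* Let $S$ be an $A$-decidable set that contains every pair $(p,x)$ such that $x$ fixes $p$, and no pair such that $x$ disturbs $p$. Apply Lemma 10 with every $S_n=S$. For (b), suppose that $\hat{\mathbf M}(g[j])=p$ for all $j\geq j_0$. Then every member of $L$ outside $Z=\mathrm{content}(g[j_0])$ fixes $p$. □ (Theorem 11)

We now define the witness classes. Fix a recursive ordinal $\alpha$ and a computable well-ordering of type $\alpha+1$, whose elements we identify with the ordinals $\le\alpha$. A *node* is a finite, strictly decreasing sequence $\nu$ of ordinals that begins with $\alpha$. Its length is $|\nu|$ and its last entry is $\mathrm{last}(\nu)$.

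Each node $\nu$ has two kinds of *items*:

- *tests* $(\nu,a,d)$, where $a\in\mathbb N^{|\nu|}$ and $d\in\mathbb N$;
- *selectors* $z_{\nu,k}$, where $k<|\nu|$.

Code the items effectively by distinct positive integers. For $k<|\nu|$ and a test $x=(\nu,a,d)$, put
$$\begin{aligned}
H_\nu&=\{(\mu,b,e):\mu\subseteq\nu\text{ is a node},\ b\in K_0^{|\mu|},\ e\in\mathbb N\},\\
B_{\nu,k}&=H_\nu\cup\{(\nu,b,e):b_k\in K_0,\ e\in\mathbb N\}\cup\{z_{\nu,k}\},\\
F_{k,x}&=\{x,z_{\nu,k}\}\cup(D_d\cap B_{\nu,k}).
\end{aligned}$$
Let $\mathcal L_\alpha$ consist of all $H_\nu$, all $B_{\nu,k}$, and those $F_{k,x}$ for which $a_k\in K_1$. This class is uniformly r.e. The sets $H_\nu$ and $B_{\nu,k}$ are infinite, and the sets $F_{k,x}$ are finite.

**Theorem 12.** *Let $\alpha\ge1$ be a recursive ordinal. Then $\mathcal L_\alpha\in(\alpha+1)\text{-}\mathbf{ParIt}$. Moreover, for every $A$, the following are equivalent.*

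*(a) $A$ has PA degree.*

*(b) $\mathcal L_\alpha\in\mathbf{TotIt}[A]$.*

*(c) $\mathcal L_\alpha\in\alpha\text{-}\mathbf{WPollIt}[A]$.*

*Proof that $\mathcal L_\alpha\in(\alpha+1)\text{-}\mathbf{ParIt}$.* A *record* is a triple $(\nu,k,y)$. Here $\nu$ is a node, $k$ is either a number below $|\nu|$ or the blank "$-$", and $y$ is either a test of $\nu$ or blank. By padding, assign grammars $[\nu,k,y]$ to records in a computable, 1–1 way, so that $[\nu,k,y]$ generates

- $H_\nu$, if $k$ is blank;
- $B_{\nu,k}$, if only $y$ is blank;
- $F_{k,y}$, if neither is blank.

We define $\mathbf M(\sigma)$ together with a node $\nu(\sigma)$. Initially $\nu(\lambda)=(\alpha)$, and the only non-$\bot$ entry is $\mathbf M_0(\lambda)=[(\alpha),-,-]$.

Let $p=\mathbf M(\sigma)$ and $\nu=\nu(\sigma)$, and let $x$ be the next datum. Unless $x$ is an item of a node $\mu\supseteq\nu$, nothing changes. If it is, put $\nu(\sigma\diamond x)=\mu$ and proceed as follows. All entries not assigned a value are $\bot$.

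1. If $\mu=\nu$, let $p'=p$. If $\mu\neq\nu$, let $p'_i=[\mu,-,-]$ for all $i<|\mu|$, provided that $p_0\ne\bot$. (Thus constituent $0$ creates the new constituents and restarts the old ones.)
2. Suppose that $x=z_{\mu,k}$. If $p'_k=[\mu,k',y]$, put $\mathbf M_i(\sigma\diamond x)=[\mu,k,y]$ for all $i<|\mu|$.
3. Suppose that $x=(\mu,a,d)$. For each $i$ with $p'_i=[\mu,k,y]$, let $l=i$ if $k$ is blank, and $l=k$ otherwise. Put
$$\mathbf M_i(\sigma\diamond x)=\begin{cases}[\mu,k,y],&\text{if }a_l\in K_0;\\ [\mu,k,x],&\text{if }a_l\in K_1.\end{cases}$$

The node $\nu(\sigma)$ is computable from $\sigma$, and the entries are uniformly partial computable. Every non-$\bot$ entry of $\mathbf M(\sigma)$ has position below $|\nu(\sigma)|$ and carries the node $\nu(\sigma)$.

For monotonicity, let $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)$. If $\mathbf M(\rho)$ is everywhere $\bot$, then so is $\mathbf M(\rho\diamond x)$. Otherwise $\nu(\rho)=\nu(\sigma)$. The same rules then apply to both states, and each rule is monotonic in $p$.

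Call a state closed if, for some $\nu$, its non-$\bot$ entries are exactly those at positions below $|\nu|$, and all of them carry $\nu$. Definition 4(c) follows from the description of the entries above.

Put $s(\sigma)=|\nu(\sigma)|$ and $h(\sigma)=\mathrm{last}(\nu(\sigma))$. If $\mu$ extends $\nu$ by $c$ entries, then $\mathrm{last}(\mu)+c\le\mathrm{last}(\nu)$. So $h+s$ never increases from its initial value $\alpha+1$, and $\mathbf M$ is $(\alpha+1)$-bounded.

Now take a text for one of $H_\nu$, $B_{\nu,k}$, $F_{k,x}\in\mathcal L_\alpha$, where $x$ is a test of $\nu$. It contains an item of $\nu$. Its items of other nodes are tests of proper prefixes of $\nu$, with all coordinates in $K_0$. So no constituent diverges before the first item of $\nu$. When that item arrives, $p'_i=[\nu,-,-]$ for all $i<|\nu|$. Items of shorter nodes are ignored thereafter.

For $H_\nu$, this state is final, closed, and correct.

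For $B_{\nu,k}$ and $F_{k,x}$, the only selector is $z_{\nu,k}$. Every test of $\nu$ has its $k$th coordinate in $K_0$, except for $x$ in the case of $F_{k,x}$, whose $k$th coordinate is in $K_1$. Hence constituent $k$ never diverges from this point on, and its third field changes only to record $x$. From the first selector onward, all constituents hold the same record and examine coordinate $k$. They converge to $[\nu,k,-]$ for $B_{\nu,k}$, and to $[\nu,k,x]$ for $F_{k,x}$.

*Proof that (a)–(c) are equivalent.* Theorem 11 gives (a) ⇒ (b), and (1) gives (b) ⇒ (c). For the remaining implication, let $\mathbf M$ now be any $A$-collective that weakly identifies every member of $\mathcal L_\alpha$.

**Claim 3.** *Let $\nu$ be a node, let $m=|\nu|$, and let $\rho$ be over $H_\nu$. There are a $\sigma\supseteq\rho$ over $H_\nu$, a number $d$, and a finite downward closed set $P$ such that*
$$q(a)=\mathbf M(\sigma\diamond(\nu,a,d))$$
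*satisfies (a) and (b) of Lemma 9.*

*Proof of Claim.* Apply Lemma 8 to $H_\nu$ and the property "the present state already occurred at a proper prefix". This gives a $\sigma\supseteq\rho$ such that every extension of $\sigma$ over $H_\nu$ has its state in the finite set $\{\mathbf M(\pi):\pi\subseteq\sigma\}$. Let $P$ be the downward closure of that set. Then $P$ is finite, and Lemma 9(a) holds for every choice of $d$.

Consider each pair $(k,r)$, with $k<m$ and $r\in P$, such that $r=\mathbf M(\pi)$ for some $\pi$ over $B_{\nu,k}$ of length $|\sigma|+1$. Fix one such $\pi=\pi_{k,r}$. Since $B_{\nu,k}$ is infinite, Lemma 8 gives a $\tau_{k,r}$ over $B_{\nu,k}$ with the following property:

> (†) For every $\tau$ over $B_{\nu,k}$, some entry of $\mathbf M(\pi_{k,r}\diamond\tau_{k,r}\diamond\tau)$ is a grammar for an infinite set.

There are only finitely many pairs $(k,r)$. So we can choose $d$ such that $D_d$ contains the content of $\sigma$, the contents of all the $\tau_{k,r}$, and all selectors of $\nu$.

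Suppose that Lemma 9(b) fails. Then there are $k,a,b$ with $a_k\in K_0$, $b_k\in K_1$, $r=q(a)\in P$, and $r\sqsubseteq q(b)$. The sequence $\sigma\diamond(\nu,a,d)$ is over $B_{\nu,k}$, so $\pi_{k,r}$ and $\tau_{k,r}$ are defined.

Put $x=(\nu,b,d)$, and let $g$ be a timed text for $D_d\cap B_{\nu,k}$ that begins with $\tau_{k,r}$. We have $\mathbf M(\pi_{k,r})=r\sqsubseteq\mathbf M(\sigma\diamond x)$. Repeated use of Definition 4(b) therefore gives a retiming $g'$ of $g$ such that
$$\mathbf M(\pi_{k,r}\diamond g[j])\sqsubseteq\mathbf M(\sigma\diamond x\diamond g'[j])\quad\text{for all }j.$$
By (†), for almost all $j$, the state on the right contains a grammar for an infinite set. But $\sigma\diamond x\diamond g'$ is a timed text for the finite set $F_{k,x}\in\mathcal L_\alpha$. This contradicts weak identification. □ (Claim 3)

Assume now that $\mathbf M$ is $\alpha$-bounded via $s$ and $h$, and that $A$ does not have PA degree. Call a pair $(\nu,\rho)$ *deficient* if $\rho$ is over $H_\nu$ and
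$$h(\rho)+s(\rho)<\mathrm{last}(\nu)+|\nu|.$$
The pair $((\alpha),\lambda)$ is deficient.

**Claim 4.** *If $(\nu,\rho)$ is deficient, then there is a deficient pair whose node properly extends $\nu$.*

*Proof of Claim.* Let $m=|\nu|$. By Claim 3 and Lemma 9, there is a $\rho'\supseteq\rho$ over $H_\nu$ with $\|\mathbf M(\rho')\|\ge m$. Hence $s(\rho')\ge m$. Put $\gamma=h(\rho')+(s(\rho')-m)$. Then
$$\gamma+m=h(\rho')+s(\rho')\le h(\rho)+s(\rho)<\mathrm{last}(\nu)+m.$$
So $\gamma<\mathrm{last}(\nu)$, and $\nu'=\nu\diamond\gamma$ is a node. We have $H_\nu\subseteq H_{\nu'}$ and
$$h(\rho')+s(\rho')=\gamma+m<\gamma+m+1=\mathrm{last}(\nu')+|\nu'|.$$
Thus $(\nu',\rho')$ is deficient. □ (Claim 4)

Iterating Claim 4 produces an infinite decreasing sequence of ordinals. This contradiction proves (c) ⇒ (a). □ (Theorem 12)

The lower bound uses Definition 4(b) only for sequences of equal length. It therefore also applies to collectives that are told the number of the current round, as in iterative learning with a counter [4].

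**Corollary 13.** *Let $\alpha\geq1$ be recursive, and let $\beta$ be a larger ordinal or $*$. For every $A$,*
$$\beta\text{-}\mathbf{ParIt}\subseteq\alpha\text{-}\mathbf{WPollIt}[A]\iff\beta\text{-}\mathbf{ParIt}\subseteq\alpha\text{-}\mathbf{ParIt}[A]\iff A\text{ has PA degree}.$$
*In particular, the **ParIt**, **PollIt**, and **WPollIt** hierarchies are strict at every recursive level.*

*Proof.* Combine (1), Theorem 11, and Theorem 12. □ (Corollary 13)

The same oracles govern the first separation in Theorem 3. As in [5, Theorem 15], we add the language $\mathbb N$ to force totality.

**Corollary 14.** $1\text{-}\mathbf{ParIt}\subseteq\mathbf{It}[A]$ *iff $A$ has PA degree.*

*Proof.* One direction is Theorem 11. For the other, note that the learner constructed for Theorem 12, and Claim 3, are also valid for $\alpha=0$.

Modify that learner to output a fixed grammar for $\mathbb N$ once the number $0$, which is not an item, has appeared. This preserves monotonicity. Indeed, the new grammar differs from all the old ones, and every datum other than $0$ leads from $\bot$ to $\bot$. Hence $\mathcal L_0\cup\{\mathbb N\}\in1\text{-}\mathbf{ParIt}$.

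An $\mathbf{It}[A]$-learner for this class satisfies Definition 1(b) for all sequences. It is therefore a non-polling $A$-collective with one constituent that never diverges. Apply Claim 3 with $m=1$. The resulting map $q$ is total and $A$-computable, and $R=\{q(a):a\in K_0\}$ is a subset of the finite set $P$. By condition (b) of Lemma 9, the $A$-computable set $\{e:q(e)\in R\}$ separates $K_0$ from $K_1$. □ (Corollary 14)

Theorem 12 shows that polling cannot replace a constituent. Conversely, no number of constituents can replace polling.

**Theorem 15.** *For every $A$, the following are equivalent.*

*(a) $K\le_T A$.*

*(b) $n\text{-}\mathbf{PollIt}\subseteq\mathbf{TotIt}[A]$ for every finite $n\ge1$.*

*(c)* $2\text{-}\mathbf{PollIt}\subseteq *\text{-}\mathbf{ParIt}[A]$.

*Proof that (a) ⇒ (b).* Let $\mathbf M$ be an $n$-bounded collective. Its states can be computed completely from $K$. Given a state $p$ in its range and a datum $x$, use $K$ to find the first $\sigma_p$ with $\mathbf M(\sigma_p)=p$. Then find the least $t$ that maximizes $\|\mathbf M(\sigma_p\diamond(x,t))\|$. This is possible because, for each $c\le n$, the existence of a $t$ giving at least $c$ non-$\bot$ entries is an r.e. question. Put $U(p,x)=\mathbf M(\sigma_p\diamond(x,t))$.

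If $\mathbf M(\sigma)=p$, two uses of Definition 4(b) give $t'$ and $t''$ with
$$U(p,x)\sqsubseteq\mathbf M(\sigma\diamond(x,t'))\sqsubseteq\mathbf M(\sigma_p\diamond(x,t'')).$$
By maximality, the three states are equal. So iterating $U$ from $\mathbf M(\lambda)$ along a text reproduces the states of $\mathbf M$ on some retiming of that text. The iterative learner maintains this state $p$ and outputs $\mathrm{pad}(e,p)$. Here $e$ is the first numerical entry of $p$, or $0$ if there is none.

The implication (b) ⇒ (c) is immediate.

*Proof that (c) ⇒ (a).* Code *probes* $(a_0,a_1)$ and *queries* $(d,x_0,x_1)$ by distinct numbers, where $x_0$ and $x_1$ are distinct probes. Let $H$ be the set of probes with both coordinates in $K$. A probe has *type* $i\in\{0,1\}$ if $a_i\in K$ and $a_{1-i}\notin K$.

For a query $y=(d,x_0,x_1)$, put $L_{y,i}=D_d\cup\{x_i,y\}$. Let $\mathcal L$ consist of $H$, together with $L_{y,0}$ and $L_{y,1}$ for every $y$ such that $D_d\subseteq H$, $x_0$ has type $0$, and $x_1$ has type $1$.

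**Claim 5.** $\mathcal L\in2\text{-}\mathbf{PollIt}$.

*Proof of Claim.* Use Example 7. Choose distinct, effectively decodable grammars $w$ for $H$ and $[y,i]$ for $L_{y,i}$. Both constituents start with $w$.

On a query $y$, each constituent waits for the first message to arrive, breaking ties in favour of sender $0$. If the message is $w$ and its sender is $l$, the constituent outputs $[y,l]$. Otherwise it repeats the message.

On any other datum $x$, constituent $i$ waits for its own preceding conjecture $e$ and acts as follows.

- If $e=w$ and $x$ is a probe $(a_0,a_1)$, it waits for $a_i$ to enter $K$ and then outputs $w$.
- If $e=[y,l]$, where $y=(d,x_0,x_1)$, and $x=x_{l'}$, it outputs $[y,l']$.
- In all other cases it outputs $e$.

On a text for $H$, both constituents always output $w$. Consider a text for $L_{y,i}\in\mathcal L$.

If $x_i$ precedes the first $y$, then just before that $y$, constituent $i$ outputs $w$ and constituent $1-i$ diverges. So both output $[y,i]$ on $y$.

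Otherwise, from the first $y$ onward, both always output grammars of the form $[y,l]$. Both output $[y,i]$ when $x_i$ arrives.

In either case, neither changes again, because $x_{1-i}\notin L_{y,i}$. □ (Claim 5)

By (c), some non-polling $A$-collective $\mathbf M$ identifies every member of $\mathcal L$. Suppose that $K\not\le_T A$. Lemma 8 gives a $\sigma$ over $H$ with $\mathbf M(\sigma\diamond x)=\mathbf M(\sigma)$ for all $x\in H$. Fix $c\in K$. The set
$$\{a:\mathbf M(\sigma\diamond(c,a))\not\sqsubseteq\mathbf M(\sigma)\},$$
where $(c,a)$ is a probe, is $A$-r.e. and disjoint from $K$. Since $K\not\le_T A$, it is not the whole complement of $K$. Hence there is a probe $x_0$ of type $0$ with $\mathbf M(\sigma\diamond x_0)\sqsubseteq\mathbf M(\sigma)$. By symmetry, there is such a probe $x_1$ of type $1$.

Let $D_d=\mathrm{content}(\sigma)$ and $y=(d,x_0,x_1)$. For large $l$ and both $i$, the state $r_i=\mathbf M(\sigma\diamond x_i\diamond y\diamond\#^l)$ is closed and correct for $L_{y,i}$. Monotonicity gives $r_i\sqsubseteq\mathbf M(\sigma\diamond y\diamond\#^l)$. Closedness then gives $r_0=r_1$, although $L_{y,0}\ne L_{y,1}$. □ (Theorem 15)

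The classes $\mathcal L_\alpha$ are uniformly r.e. Our last result shows that they cannot be replaced by uniformly decidable ones.

**Theorem 16.** *Every indexed family in* $*\text{-}\mathbf{ParIt}$ *belongs to* **TotIt**.

*Proof.* Let a non-polling collective $(\mathbf M,C)$ identify every member of the indexed family $\{L_0,L_1,\ldots\}$. Call $(i,\pi,x)$ *admissible* if $\pi$ is a finite sequence of members of $L_i$ and $x\in L_i-\mathrm{content}(\pi)$. Admissibility is decidable.

For an admissible triple, search for a finite sequence $\tau$ of members of $L_i-\mathrm{content}(\pi)$ and an $r\in C$ such that
$$\hat{\mathbf M}(\pi\diamond\tau)=\hat{\mathbf M}(\pi\diamond\tau\diamond x)=r.$$
The search terminates. To see this, follow $\pi$ by a listing of $L_i-\mathrm{content}(\pi)$ in which every element occurs infinitely often. On the resulting sequence, $\hat{\mathbf M}$ converges to a closed state. Let $r(i,\pi,x)$ be the first state found.

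Let $S_n$ consist of the pairs $(r(i,\pi,x),x)$ such that $(i,\pi,x)$ is admissible and the code of $(i,\pi)$ is at most $n$. These sets are uniformly decidable. Since $x$ fixes $r(i,\pi,x)$, Lemma 10(a) holds.

For Lemma 10(b), let $g$ have content $L_i$, and let $\hat{\mathbf M}(g[j])=p$ for all $j\ge j_0$. Put $\pi=g[j_0]$ and $Z=\mathrm{content}(\pi)$. Every member of $L_i-Z$ fixes $p$. So $\hat{\mathbf M}(\pi\diamond\tau)=p$ for every $\tau$ considered in the search, and $r(i,\pi,x)=p$ for all $x\in L_i-Z$. Take $n_0$ to be the code of $(i,\pi)$. Lemma 10 now applies with $A=\emptyset$. □ (Theorem 16)

## 4. Conclusion

The hierarchy of Case and Moelius continues through the recursive ordinals, and each of its steps survives polling, anomalies, and vacillation. Every step is overcome by exactly the same oracles, those of PA degree. Polling is a different resource. A suitable low oracle lets one iterative learner simulate any non-polling collective, yet no low oracle lets non-polling collectives simulate every pair of polling constituents.

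Two questions remain open here. First, Lemma 10 uses monotonicity without retiming, so Theorem 16 does not determine whether polling helps on indexed families. Second, our collectives must tolerate arbitrary delays. It would be interesting to know which guarantees on relative speeds preserve the hierarchy.
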